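# The Price of Discarding the Unfolded Clause: an Ackermann-Complete Specialization Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nienhuys-Cheng and de Wolf showed that UD₁-specialization, which discards a clause as soon as it has been unfolded, fails on some solvable specialization problems. We ask whether one can tell on which. We answer this for regular sets of examples and unambiguous word programs. These programs have clauses $P(u(x))\leftarrow Q(x)$ and $P(u(a))$, where $u$ is a string of unary function symbols, and no clause can be derived along two different paths. We prove that the existence of a correct UD₁-specialization is then decidable, and Ackermann-complete under primitive recursive reductions.

Hardness holds for one fixed program of three clauses and one fixed set of positive examples. Moreover, all our hard instances have the same nine-clause solution, which takes four unfoldings and some deletions if unfolded clauses may be kept (UD₂-specialization). If they must be discarded, then the smallest solution, when there is one, has no primitive recursive size bound in terms of the automaton for the negative examples.

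**Keywords:** unfolding, program specialization, inductive logic programming, prefix codes, lossy counter machines, Ackermann-completeness.

## 1 Introduction

A specialization problem consists of a definite program $T$ and two possibly infinite sets $E^+$ and $E^-$ of ground atoms. The aim is to weaken $T$ to a *correct* program, one that implies every atom in $E^+$ and no atom in $E^-$. Boström and Idestam-Almquist [BI94] proposed to do this by unfolding and deleting clauses.

Nienhuys-Cheng and de Wolf [NW96] distinguish two versions of this method. *Type 1* unfolding replaces a clause by its resolvents. *Type 2* unfolding adds the resolvents and keeps the clause. Together with clause deletion, these give UD₁- and UD₂-specialization. Type 1 unfolding preserves the least Herbrand model but may lose logical consequences, and [NW96] gives a problem that UD₂ solves and UD₁ does not.

The program in that example has one recursive clause, so there is never a choice of what to unfold. Let us add a second one:

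$$T_*=\{\,P(a),\quad P(f(x))\leftarrow P(x),\quad P(g(x))\leftarrow P(x)\,\}.$$

We identify a ground atom such as $P(f(g(a)))$ with the word $fg$. Let the positive examples be the empty word and all words ending in $f$. Let the negative examples be all words ending in $fg$.

If we unfold the clause for $g$, the recursive clauses correspond to the words $f,gf,gg$. Deleting the new unit clause $P(g(a))$ then gives a correct program.

If we start with the clause for $f$ instead, we create a recursive clause for $fg$. Unfolding this creates a clause for $fgfg$, and so on, so a clause for some power of $fg$ always remains. The positive examples prevent its deletion, and together with $P(a)$ it implies a negative example. The first step cannot be repaired.

So the examples can force one unfolding to wait for another. This raises two questions:

- Can we decide whether UD₁-specialization solves a given problem?
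- If both techniques solve a problem, how much larger may the UD₁-solution have to be?

We study them for regular sets of examples, a class that includes the odd and even numbers and the counterexamples of [NW96]. Let $E_*^+$ consist of the words whose length is divisible by 3 and which are empty or end in $ff$. Our main result is the following.

**Theorem 1** *Given a finite automaton for a set $E^-$ of words over $\{f,g\}$ whose lengths are not divisible by 3, it is Ackermann-complete to decide whether $T_*$ has a UD₁-specialization that is correct w.r.t. $E_*^+$ and $E^-$.*

Every one of these problems is solved by the program for "the length is divisible by 3". UD₂-specialization obtains it from $T_*$ by unfolding the clauses for $f,g,f,g$ in turn, and then deleting everything except $P(a)$ and the eight recursive clauses for words of length 3. All the difficulty thus comes from discarding the unfolded clause.

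The closest earlier results concern completeness. Besides [NW96], Boström [Bos95a] proves completeness of an unfolding algorithm for finitely many examples with finitely many refutations, and [Bos95b] compares the two styles of search. We know of no earlier result on the decidability of UD₁-solvability for infinite example sets. The operation on words that underlies type 1 unfolding is known in coding theory as simple T-augmentation, due to Titchener [Tit84]; see [Schü26] for a recent account. We use known results on lossy counter machines and on Dickson's lemma, stated where they are needed. What is new is the connection between these and unfolding.

The paper is organized as follows:

1. Section 2 introduces word programs, and Section 3 proves the upper bound.
2. Section 4 shows how negative examples control the order of unfoldings.
3. Sections 5 and 6 use this to simulate a counter machine. One verification is deferred to Appendix A.
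4. Section 7 proves Theorem 1 and the lower bound on the size of solutions.
5. Section 8 shows that for $T_*$ and regular examples, UD₂-solvability is elementary.

## 2 Word programs

We fix a constant $a$ and a finite alphabet $A$ of unary function symbols. For $u=f_1\cdots f_n\in A^*$, we write $u(x)$ for $f_1(\cdots f_n(x)\cdots)$. The empty word is $\varepsilon$.

**Definition 1** A *word program* is a finite set of clauses of the forms $P(u(x))\leftarrow Q(x)$ and $P(u(a))$, written $(P,u,Q)$ and $(P,u,\bot)$. The *product* of $C=(P,u,Q)$ and $D=(Q,v,R)$ is their resolvent $CD=(P,uv,R)$. A *path* is a nonempty sequence of clauses of the program whose product is defined. The program is *unambiguous* if different paths have different products. ◇

A word program implies $P(w(a))$ iff $(P,w,\bot)$ is the product of a path. The program $T_*$ is unambiguous, as is the usual program for any deterministic finite automaton. A set of ground atoms is *regular* if for each predicate the corresponding words form a regular language. Such sets are given by finite automata.

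**Definition 2** Let $C$ be a non-unit clause of a word program $T$. Type 1 unfolding of $C$ gives

$$T[C]=(T\setminus\{C\})\cup\{CD: D\in T,\ CD\text{ is defined}\}.$$

Type 2 unfolding gives $T[C]\cup\{C\}$. A *UD$_i$-specialization* of $T$ is the result of finitely many type $i$ unfoldings and clause deletions. A *pure unfolding* of $T$ is the result of finitely many type 1 unfoldings alone. ◇

These are the notions of [NW96], restricted to word programs. Note that $D=C$ is allowed. All pure unfoldings of $T$ have the same least Herbrand model ([TS84], [NW96, Theorem 2]).

**Lemma 1**

*(a) The UD₁-specializations of $T$ are exactly the subsets of its pure unfoldings.*

*(b) If $T$ is unambiguous, then the clauses $D\ne C$ and $CD$ that make up $T[C]$ are pairwise different, and $T[C]$ is unambiguous.*

**Proof** (a) If $C\in T_1\subseteq T_2$, then $T_1[C]\subseteq T_2[C]$. So deletions can be postponed to the end.

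(b) These clauses are products of different paths of $T$. A path of $T[C]$ expands to a path of $T$ with the same product. It can be recovered from its expansion by reading from the left and joining each $C$ that starts a new factor to the next clause. □

Let $F_0(n)=n+1$, let $F_{k+1}(n)$ be the result of applying $F_k$ to $n$ a total of $n+1$ times, and let $F_\omega(n)=F_{n+1}(n)$. The class ACK consists of the problems decidable in time $F_\omega(p(n))$ for some primitive recursive $p$ [Sch16]. Hardness refers to primitive recursive many-one reductions, so it does not matter whether automata are deterministic. No ACK-hard problem has a primitive recursive algorithm.

## 3 Solvability is decidable

The idea is that clauses fall into finitely many types, and that having fewer clauses of each type never hurts. This is a downward-compatibility argument in the sense of well-structured transition systems [FS01].

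Let $T$ be an unambiguous word program, and let $E^+$ and $E^-$ be regular. We may assume that $T$ implies all of $E^+$, since this can be checked and is necessary for a solution. Choose a morphism $h$ from $A^*$ to a finite monoid that recognizes all the example languages.

The *type* of a clause $(P,u,Q)$ is $(P,h(u),Q)$. The type of a product depends only on the types of its factors. Whether a ground atom is a positive example, or a negative one, depends only on its type.

We write $T_1\preceq T_2$ if there is a type-preserving injection $T_1\to T_2$. We call a program *good* if it has a correct subset.

**Lemma 2** *Let $T_1\preceq T_2$ be pure unfoldings of $T$. If $n$ type 1 unfoldings can make $T_2$ good, then at most $n$ can make $T_1$ good.*

**Proof** Let $\varphi$ be the injection. We use induction on $n$.

For $n=0$, let $T_2'\subseteq T_2$ be correct, and put $T_1'=\varphi^{-1}(T_2')$. A path of $T_1'$ maps to a path of $T_2'$ whose product has the same type. Hence $T_1'$ implies no negative example.

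A positive example is the product of some path of $T_1$. The image of this path is a path of $T_2$ whose product is again a positive example. It is the only path of $T_2$ with that product, so it lies in $T_2'$. Hence the original path lies in $T_1'$, and $T_1'$ is correct.

For $n>0$, let $C'$ be the first clause unfolded in $T_2$. If $C'\notin\varphi(T_1)$, then $T_1\preceq T_2[C']$. If $C'=\varphi(C)$, then by Lemma 1(b) the map

$$D\mapsto\varphi(D)\quad(D\neq C),\qquad CD\mapsto C'\varphi(D)$$

shows that $T_1[C]\preceq T_2[C']$. In both cases the induction hypothesis applies. □

A sequence $v_0,v_1,\ldots$ in $\mathbb N^k$ is *bad* if there are no $i<j$ with $v_i\le v_j$. We use the following quantitative form of Dickson's lemma ([FFSS11]; see [Sch16, Sections 3.2.2 and 4] for uniformity in $k$). There is a primitive recursive $p$ such that every bad sequence in which the entries of $v_i$ are at most $2^in$ has length at most $F_\omega(p(k+n))$.

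**Theorem 2** *Deciding whether an unambiguous word program has a UD₁-specialization that is correct w.r.t. given regular sets $E^+$ and $E^-$ is in ACK.*

**Proof** By Lemma 1(a), we ask whether $T$ has a good pure unfolding. Let $T=T_0,\ldots,T_N$ be a shortest sequence of type 1 unfoldings with $T_N$ good. By Lemma 2, there are no $i<j$ with $T_i\preceq T_j$. So the vectors counting the clauses of each type form a bad sequence.

Their dimension is at most exponential in the input size, and $|T_i|\le2^i|T|$. This gives a bound $\ell$ on $N$ of the required Ackermannian form. We try all sequences of at most $\ell$ unfoldings and all subsets of the results, testing correctness with finite automata. The time is elementary in $\ell$ and the input size, which stays within ACK [Sch16, Section 4]. □

## 4 Forcing the order of unfoldings

From here on we use a single predicate. For finite sets of words $U$ and $V$, let

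$$[U,V]=\{P(u(x))\leftarrow P(x):u\in U\}\cup\{P(v(a)):v\in V\}.$$

This program implies exactly the words in $U^*V$, and $T_*=[\{f,g\},\{\varepsilon\}]$.

**Definition 3** An *unfolding sequence* on an alphabet $\Sigma$ is a sequence $S_0=\Sigma,S_1,\ldots,S_N$ in which

$$S_{i+1}=(S_i\setminus\{u\})\cup uS_i$$

for some $u\in S_i$. We say that this step *unfolds* $u$ while the words of $S_i$ are *present*. The sequence *avoids* a language $B$ if $S_N^*\cap B=\emptyset$. ◇

The following facts are immediate by induction. Each $S_i$ is a prefix code: none of its words is a proper prefix of another. If $V_i$ is the set of proper prefixes of words in $S_i$, then every word has exactly one factorization in $S_i^*V_i$. The pure unfoldings of $[\Sigma,\{\varepsilon\}]$ are the programs $[S_N,V_N]$. On two letters, $|S_N|=2^N+1$.

The next lemma generalizes the example of the Introduction.

**Lemma 3** *Let $S_0,\ldots,S_N$ be an unfolding sequence.*

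*(a) If $w\in S_i$, then $w^{2^k}\in S_N$ for some $k\ge0$.*

*(b) Let $u,v\in S_i$ be different, and suppose that no word of $S_N^*$ ends in $vuv$. Then a later step unfolds $v$, and $u$ is not unfolded before that step.*

**Proof** (a) If $w\in S_j$, then $w\in S_{j+1}$ or $ww\in S_{j+1}$.

(b) If neither word is unfolded, then $vuv\in S_N^*$. If $u$ is unfolded first, this creates $uv$. By (a), $S_N^*$ then contains $(uv)^n$ for some $n\ge2$, and this word ends in $vuv$. □

## 5 Cyclic machines

Our source of hardness is the *lossy counter machine*. It has finitely many states and counters, and transitions $(q,y,op,q')$. Here $op$ increments the counter $y$, decrements it if it is positive (and is disabled otherwise), or resets it to zero. After a transition, any counters may decrease. Because of these losses, a reset is the same as a zero test.

It is ACK-hard to decide whether a given state $q_f$ can be reached from the initial configuration $(q_0,\mathbf 0)$ ([Urq99, Sch10]; see [Sch16, Section 3.2]). The version with a target configuration reduces to this one by appending decrements.

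We need a machine whose control does not branch.

**Definition 4** A *cyclic machine* has a finite set of *places*, an initial place $y_0$, and *slots* $I_0,\ldots,I_{m-1}$, where $m\ge4$ is a power of 2. Each slot is one of the following:

- skip: do nothing.
- add$(y)$: put a token on $y$.
- take$(X\mid Y)$, for disjoint sets of places $X$ and $Y$: if all places in $Y$ are empty, optionally remove one token from one place in $X$. Otherwise do nothing.

We require that $I_p$ is a skip if $p$ is even or $p\in\{1,m-1\}$. A *run* starts with a single token, on $y_0$, and executes the slots cyclically. One pass through the slots is a *round*. The machine *accepts* if some run has no tokens at the end of some round. ◇

The first half of the next proof is the familiar device of running a lossy machine backwards, as in [DL09].

**Proposition 1** *Acceptance of cyclic machines is ACK-hard.*

**Proof** Let $\Pi$ be the set of states and counters of a lossy counter machine. A *rule* $r$ consists of a set $G_r\subseteq\Pi$ and a vector $\Delta_r\in\{-1,0,1\}^\Pi$. It applies to a marking $\mu\in\mathbb N^\Pi$ if $\mu$ is zero on $G_r$, and it gives $\max(\mu+\Delta_r,\mathbf0)$. Rules are monotone: if $r$ applies to $\mu$ and $\mu'\le\mu$, then $r$ applies to $\mu'$ and the result is no larger.

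We identify a configuration $(q,v)$ with the marking that has one token on $q$ and the values $v$ on the counters. For each transition $(q,y,op,q')$ we make a rule:

- $G_r$ contains all states except $q'$, and also $y$ if $op$ is a reset.
- $\Delta_r$ moves a token from $q'$ to $q$. It changes $y$ by $-1$, $+1$ or $0$ for an increment, decrement or reset, respectively.

This rule applies to a configuration iff the transition can produce that configuration. It then returns the least configuration from which the transition can do so. By monotonicity, $q_f$ is reachable iff these rules lead from $(q_f,\mathbf0)$ to $(q_0,\mathbf0)$.

We add a last rule, with $G_r=\Pi\setminus\{q_0\}$, that removes a token from $q_0$. Now $q_f$ is reachable iff the rules lead from $(q_f,\mathbf0)$ to the zero marking.

The cyclic machine has the places $\Pi$, two further places $o_r,n_r$ for each rule, and initial place $q_f$. Its round is the following, with skips inserted to satisfy Definition 4.

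1. add$(o_r)$ and add$(n_r)$, for each $r$.
2. A single take$(\{o_r:r\text{ a rule}\}\mid\emptyset)$.
3. take$(\{n_r\}\mid\{o_r\}\cup G_r)$, for each $r$.
4. add$(y)$, for each $y\in\Pi$.
5. $1-\Delta_r(y)$ copies of take$(\{y\}\mid\{n_r\})$, for each $r$ and each $y\in\Pi$.
6. take$(\{o_r\}\mid\emptyset)$ and take$(\{n_r\}\mid\emptyset)$, for each $r$.

Suppose the further places are empty and $r$ applies. Remove the token from $o_r$ in part 2, and perform every possible removal afterwards. This round applies $r$ and leaves the further places empty. So if the rules reach zero, the machine accepts.

Conversely, consider any round, starting with the marking $\mu$ on $\Pi$. After part 2, at most one $o_r$ is empty. So after part 3 at most one $n_r$ is empty, and in that case $r$ applies to $\mu$. The round therefore ends with a marking on $\Pi$ that is at least $\mu$, or at least the result of applying a rule to $\mu$. By monotonicity and induction, the marking after each round is at least some marking reachable by the rules. So if the machine accepts, the rules reach zero. □

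## 6 Simulating a cyclic machine by unfolding

Fix a cyclic machine $M$. Let $\Sigma$ consist of nine letters: $c,s,t,e,z,d$ and three *idle* letters, one of which is $\#$. Slot indices are taken modulo $m$.

**Definition 5** We define four kinds of words over $\Sigma$.

- The *clocks of phase $p$* are the words of $\mathit{Clk}_p=\{cs^k:k\equiv p\pmod m\}$.
- The set $\mathit{Tok}_y$ of *tokens of place $y$* consists of the words $\kappa t$ with $\kappa\in\mathit{Clk}_p$ and $I_p=\text{add}(y)$, together with $z$ if $y=y_0$. The set of all tokens is $\mathit{Tok}$.
- The *receipts* are the words of $\mathit{Rec}=\mathit{Tok}\cdot e$.
- If $I_p=\text{take}(X\mid Y)$, the set $\mathit{Sh}_p$ of *shadows of slot $p$* consists of the words $\kappa\tau$ with $\kappa\in\mathit{Clk}_{p-1}$ and $\tau\in\mathit{Tok}_y$ for some $y\in Y$. ◇

Unfolding the clock advances it, and at an add slot also creates a token. Unfolding a token removes it and leaves a receipt, which will block a second removal. Shadows record that a place of $Y$ is occupied. Unfolding $d$ will signal acceptance.

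**Definition 6** The *waiting pairs* $(L,L')$, read as "$L$ waits for $L'$", are the following.

| | $L$ | $L'$ | condition |
|---|---|---|---|
| W1 | $\{s\}$, $\{t\}$ or $\{e\}$ | $\{d\}$ | |
| W2 | $\{d\}$ | $\mathit{Tok}$ | |
| W3 | $\{d\}$ | $\mathit{Clk}_p$ | $p\notin\{0,m-1\}$ |
| W4 | $\mathit{Tok}$ | $\mathit{Rec}$ or $\mathit{Sh}_p$ | |
| W5 | $\mathit{Tok}_y$ | $\mathit{Clk}_p$ | $p\ne0$, and $I_p$ is not a take$(X\mid Y)$ with $y\in X$ |
| W6 | $\mathit{Rec}$ | $\mathit{Clk}_p$ | $p=0$, or $I_p$ is a take |
| W7 | $\mathit{Sh}_p$ | $\mathit{Clk}_p$ | $I_p$ is a take |
| W8 | $\mathit{Clk}_0$ | $\mathit{Rec}$ | |

The language $B_M$ is the union of the languages $\Sigma^*L'LL'$ over all waiting pairs. ◇

Clearly $B_M$ is regular, and an automaton for it is easily computed from $M$.

**Proposition 2** *If some unfolding sequence on $\Sigma$ avoids $B_M$, then $M$ accepts.*

**Proof** Lemma 3(b) applies to every waiting pair $(L,L')$. So whenever $u\in L$ and $v\in L'$ are both present, $v$ is eventually unfolded and $u$ stays until then.

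By W1, some step unfolds $d$, and $s,t,e$ are present up to that step. We consider the steps before it.

During these steps no other present word starts with $s$ or $t$, because the present words form a prefix code. So a new clock or token can arise only by unfolding a clock. It follows that exactly one clock is present at any time, starting with $c$. Unfolding $cs^k$ replaces it by $cs^{k+1}$, and creates one token of place $y$ if $I_k=\text{add}(y)$, and no token otherwise. Initially, $z$ is the only token.

Suppose a token $\tau$ of place $y$ is unfolded while the clock is $\kappa=cs^k$, of phase $p$. This creates the receipt $\tau e$. We make four observations.

1. We have $p\ne0$. Otherwise, by W6 and W8, each of $\kappa$ and $\tau e$ would have to be unfolded before the other.
2. By W5, $I_p=\text{take}(X\mid Y)$ with $y\in X$.
3. By W6, $\tau e$ stays as long as $\kappa$ does. By W4, no further token is unfolded during that time.
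4. No token $\tau'$ of a place in $Y$ is present when $\tau$ is unfolded. Otherwise, since $I_{p-1}$ is a skip, $\tau'$ was already present when $cs^{k-1}$ was unfolded. That step created the shadow $cs^{k-1}\tau'$. By W7 this shadow is still present, which contradicts W4.

So the numbers of tokens follow a run of $M$, with the clock indicating the current slot. When $d$ is unfolded, no token is present by W2, and the phase is $m-1$ or $0$ by W3. Both of these slots are skips, so the run has no tokens at the end of a round. □

The converse is more delicate. The language $B_M$ also mentions clocks and tokens that never occur in the simulation, and its words must not arise as products of other present words either.

To ensure this, we end the simulation by unfolding $e$, $t$ and the powers of $s$, each at a suitable phase. This is why $m$ is a power of 2: unfolding $s,s^2,s^4,\ldots$ then leaves exactly $s^m$. It is also why tokens do not wait directly for the clock at phase 0, where the last clock stays. The details are in Appendix A.

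**Proposition 3** *If $M$ accepts, then some unfolding sequence on $\Sigma$ avoids $B_M$ and unfolds no word containing $\#$.*

## 7 Three clauses suffice

It remains to pass from nine letters to two, and from avoiding a language to correctness. Let $A=\{f,g\}$, and for $l\ge0$ let

$$K_l=\{g^{2^l}\}\cup\{g^if:0\le i<2^l\}.$$

Then $K_0=A$, and unfolding $g^{2^l}$ in $K_l$ gives $K_{l+1}$. The set $K_3$ has nine words. Choose a bijection $\eta:\Sigma\to K_3$ with $\eta(\#)=f$, and extend it to an isomorphism $\Sigma^*\to K_3^*$. Define

$$B=A^*f\{g,g^2,g^4\}\ \cup\ \eta(B_M).$$

**Lemma 4** *If some unfolding sequence on $A$ avoids $B$, then $M$ accepts. If $M$ accepts, then $B$ is avoided by a sequence for which $S_N^*$ contains every word ending in $ff$.*

**Proof** Suppose a sequence avoids $B$, and $S_l=K_l$ for some $l<3$. Let $v=g^{2^l}$. Every other $u\in S_l$ ends in $f$, so all words ending in $vuv$ are in $B$. By Lemma 3(b), there is a next step and it unfolds $v$. Hence $S_3=K_3$. The rest of the sequence is the image under $\eta$ of a sequence on $\Sigma$ that avoids $B_M$, and Proposition 2 applies.

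Conversely, unfold $g,g^2,g^4$, and continue with the image of the sequence from Proposition 3. If a word of $K_3^*$ ends in $fg^i$, then 8 divides $i$. So the whole sequence avoids $B$.

In the sequence on $\Sigma$, no unfolded word contains $\#$. So $\#$ occurs in present words only as the last letter, and never in a proper prefix. Every word $w\#$ is therefore a product of words of the final set. Finally, every word over $A$ that ends in $f$ is in $K_3^*$, so every word that ends in $ff$ has the form $\eta(w\#)$. □

**Proof of Theorem 1** Membership in ACK follows from Theorem 2. For hardness, given $M$, let $E^-$ consist of the words of $B$ whose length is not divisible by 3. By Proposition 1, it suffices to show that $M$ accepts iff $T_*$ has a correct UD₁-specialization.

⇒: Take the sequence of Lemma 4. The program $[S_N,\{\varepsilon\}]$ is a UD₁-specialization of $T_*$. It implies exactly the words of $S_N^*$, so it is correct.

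⇐: By Lemma 1(a), a correct UD₁-specialization has the form $[U,V]$ with $U\subseteq S_N$ and $V\subseteq V_N$, for some unfolding sequence on $A$. Since $\varepsilon$ is positive, $\varepsilon\in V$.

Let $b\in S_N$. One of the words $bf^2,bf^3,bf^4$ is positive, and its only factorization in $S_N^*V_N$ starts with $b$. So $b\in U$. Thus $U=S_N$, and $S_N^*$ contains no negative example.

Suppose that $w\in S_N^*\cap B$. Then 3 divides the length of $w$. By Lemma 3(a), some $f^{2^k}$ is in $S_N$. Since $fB\subseteq B$, the word $f^{2^k}w$ is also in $S_N^*\cap B$. Its length is not divisible by 3, so it is negative, a contradiction. Hence the sequence avoids $B$, and $M$ accepts by Lemma 4. □

This also answers the second question of the Introduction.

**Corollary 1** *Among the instances of Theorem 1 that have a correct UD₁-specialization, the least number of clauses in such a specialization is not bounded by any primitive recursive function of the size of the automaton for $E^-$.*

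**Proof** We have just seen that a correct UD₁-specialization contains all $2^N+1$ recursive clauses of some pure unfolding with $N$ steps. A primitive recursive bound on its size would therefore bound $N$. Exhaustive search would then be a primitive recursive algorithm for an ACK-hard problem. □

## 8 Relation with type 2 unfolding

The instances of Theorem 1 are trivial for UD₂-specialization. In fact, no regular examples make it nearly as hard on $T_*$ as UD₁-specialization. We include the proof for comparison. It is a standard pumping argument, of the kind used for limitedness problems [Has82, Kir05].

Repeated type 2 unfolding of the clauses for $f$ and $g$ produces the clauses for all words. So the UD₂-specializations of $T_*$ are exactly the programs $[U,V]$ with finite $U\subseteq A^+$ and $V\subseteq A^*$.

Let $h$ be a morphism to a finite monoid that recognizes $E^+$ and $E^-$. By Ramsey's theorem there is an $r$, elementary in the size of the monoid, such that every word of length $r$ has three consecutive nonempty factors with the same idempotent image.

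**Proposition 4** *If $T_*$ has a UD₂-specialization that is correct w.r.t. regular sets $E^+$ and $E^-$, then it has one in which all words have length at most $2r$. Hence its existence is decidable in elementary time.*

**Proof** Let $[U,V]$ be correct. Let $U'$ consist of the nonempty words of length at most $2r$ with image in $h(U^*)$. Let $V'$ consist of the words of length at most $2r$ with image in $h(U^*V)$. Then $h(U'^*V')\subseteq h(U^*V)$, so $[U',V']$ implies no negative example.

Split a positive word $w$ into segments of length $r$ and a shorter remainder. In each segment choose factors $w_1w_2w_3$ as above, and replace $w_2$ by $w_2^n$, where $n$ exceeds all lengths in $U\cup V$. The new word has the same image as $w$, so it has a factorization in $U^*V$.

Each $w_2^n$ contains a boundary of this factorization, say $w_2^iw'\mid w''w_2^j$ with $w'w''=w_2$. Cut $w$ at $w_1w'\mid w''w_3$ in each segment. The pieces have length at most $2r$, and they have the same images as the corresponding pieces of the longer word. Hence $w\in U'^*V'$. □

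## 9 Future work

Lemma 2 uses unambiguity, and it also uses the fact that clauses have at most one body atom. We do not know whether UD₁-solvability remains decidable for ambiguous word programs, or for programs that describe regular tree languages.

Our lower bound uses infinite sets of examples that leave many atoms unclassified. It says nothing about finite samples. The complexity of the case where $E^-$ is the complement of $E^+$ is also left open.

## 10 Conclusion

We asked on which problems UD₁-specialization succeeds. For unambiguous word programs and regular examples this is decidable, and it is Ackermann-complete already for a fixed program of three clauses. The reason is that negative examples can dictate the order of type 1 unfoldings precisely enough to simulate a lossy counter machine. Keeping the unfolded clause solves all the same instances with four unfoldings, so the gap between the two techniques of [NW96] exceeds every primitive recursive bound even on problems that both can solve.

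## References

[BI94] Boström, H., and Idestam-Almquist, P., 'Specialization of Logic Programs by Pruning SLD-Trees', in: *Proc. ILP-94*, 1994, pp. 31–48.

[Bos95a] Boström, H., 'Specialization of Recursive Predicates', in: *Proc. ECML-95*, 1995, pp. 92–106.

[Bos95b] Boström, H., 'Covering vs. Divide-and-Conquer for Top-Down Induction of Logic Programs', in: *Proc. IJCAI-95*, 1995, pp. 1194–1200.

[DL09] Demri, S., and Lazić, R., 'LTL with the Freeze Quantifier and Register Automata', *ACM Transactions on Computational Logic* 10(3), 2009.

[FFSS11] Figueira, D., Figueira, S., Schmitz, S., and Schnoebelen, Ph., 'Ackermannian and Primitive-Recursive Bounds with Dickson's Lemma', in: *Proc. LICS 2011*, pp. 269–278.

[FS01] Finkel, A., and Schnoebelen, Ph., 'Well-Structured Transition Systems Everywhere!', *Theoretical Computer Science* 256, 2001.

[Has82] Hashiguchi, K., 'Limitedness Theorem on Finite Automata with Distance Functions', *Journal of Computer and System Sciences* 24, 1982.

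[Kir05] Kirsten, D., 'Distance Desert Automata and the Star Height Problem', *RAIRO Theoretical Informatics and Applications* 39, 2005.

[NW96] Nienhuys-Cheng, S.-H., and de Wolf, R., *The Specialization Problem and the Completeness of Unfolding*, Report EUR-FEW-CS-96-01, Erasmus University Rotterdam, 1996.

[Sch10] Schnoebelen, Ph., 'Revisiting Ackermann-Hardness for Lossy Counter Machines and Reset Petri Nets', in: *Proc. MFCS 2010*.

[Sch16] Schmitz, S., 'Complexity Hierarchies beyond Elementary', *ACM Transactions on Computation Theory* 8(1), 2016. arXiv:1312.5686.

[Schü26] Schürmann, T., 'The Asymptotic Gain of Non-Simple T-Prescriptions in Maximal T-Complexity', arXiv:2606.13766, 2026.

[Tit84] Titchener, M. R., 'Digital Encoding by Means of New T-Codes to Provide Improved Data Synchronisation and Message Integrity', *IEE Proceedings E* 131(4), 1984.

[TS84] Tamaki, H., and Sato, T., 'Unfold/Fold Transformation of Logic Programs', in: *Proc. Second Int. Logic Programming Conference*, 1984, pp. 127–138.

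[Urq99] Urquhart, A., 'The Complexity of Decision Procedures in Relevance Logic II', *Journal of Symbolic Logic* 64(4), 1999.

## A A proof of Proposition 3

**Proposition 3** *If $M$ accepts, then some unfolding sequence on $\Sigma$ avoids $B_M$ and unfolds no word containing $\#$.*

**Proof** Call a word *basic* if it is a letter, a positive power of $s$, a clock, a token, a receipt or a shadow. We construct a sequence that unfolds only basic words, and then show that it avoids $B_M$.

**The sequence.** Take a run that has no tokens after $\ell\ge1$ rounds. For $k=0,\ldots,\ell m-2$, do the following while the clock is $cs^k$.

1. If $k$ is even, unfold all receipts and shadows that are present.
2. If the run removes a token from $y$ at this slot, unfold one present token of place $y$.
3. Unfold the clock.

The clock now has phase $m-1$. Finish by unfolding, in this order, $d$, $e$, the clock, $t$, and $s,s^2,s^4,\ldots,s^{m/2}$.

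Clocks are unfolded only while $s$ and $t$ are present. So the only basic words ever created are products of the forms clock·$s$, clock·$t$, clock·token, token·$e$, and powers of $s$. Hence the tokens follow the run, and part 2 is always possible. Exactly one clock is present at each step, and we call its phase the *phase of the step*. No unfolded word contains $\#$.

Receipts are created only at take slots. Shadows of slot $p$ are created only on entering that slot, and only if a place of its set $Y$ is occupied. Both are removed at the next phase, which is even and is not 0. This gives the following properties.

- **H1.** A token of place $y$ is unfolded only at a phase $p$ with $I_p=\text{take}(X\mid Y)$ and $y\in X$, and only while no receipt or shadow is present.
- **H2.** Receipts are unfolded only at even phases other than 0, and none is present at phase 0. Shadows of slot $p$ are unfolded only at phase $p+1$.
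- **H3.** The words $d,e,t,s,s^2,\ldots$ are unfolded in this order, while no token, receipt or shadow is present. The first two are unfolded at phase $m-1$, the others at phase 0.
- **H4.** The basic words in $S_N$ are one clock of phase 0, the word $s^m$, and the idle letters.

By H1–H3, the sequence respects the waiting pairs: no step unfolds a word of $L$ while a word of $L'$ is present.

**Two observations.** Call $(u_0,v_0)$ a *join* if some step unfolds $u_0$ while the basic word $v_0$ is present, and $u_0v_0$ is not basic. Every non-basic word of any $S_i$ ends in $u_0v_0$ for some join. This follows by induction: in a new non-basic word $uv$, either $v$ is basic and $(u,v)$ is a join, or $v$ is non-basic and already ends in a join.

Next, the basic suffixes of a word are restricted as follows.

| The word ends in | Its possible basic suffixes |
|---|---|
| a clock $\kappa$ | $\kappa$, powers of $s$ |
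| a token $\tau$ | $t$, $\tau$, and a shadow $\kappa\tau$ if $\tau$ is preceded by a clock $\kappa$ |
| a receipt $\rho$ | $e$, $\rho$ |
| $d$, $ds$, $dt$ or $de$ | the last letter |

Now suppose, for a contradiction, that some $w\in S_N^*$ ends in $v'uv$, where $u\in L$ and $v,v'\in L'$ for a waiting pair $(L,L')$. For the pair W8, Steps 2 and 3 below will use only that $w$ ends in $uv$.

**Step 1: we may assume that $w$ ends in a join.** Factor $w$ over $S_N$. If the last factor is $s^m$, then $v$ is a clock, and deleting this factor leaves a word of the same form. So we assume that the last factor is not $s^m$.

If the last factor is basic, then by H4 it is the final clock, and it equals $v$. Thus $v\in\mathit{Clk}_0$, which happens only in W6. Deleting $v$ leaves a word of $S_N^*$ that ends in $v'u\in\mathit{Clk}_0\cdot\mathit{Rec}$. We continue with this word and the pair W8. Its last factor ends in $e$, so by H4 it is not basic.

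In all cases we now have a word $w$ that ends in $u_0v_0$ for a join $(u_0,v_0)$.

**Step 2: $v_0=v$.** The word $v_0$ is a basic suffix of $w$. It could be longer than $v$ only if $v$ were a token preceded by a clock. But $v$ is a token only in W2, where it is preceded by $d$.

Suppose that $v_0$ is a proper suffix of $v$. Recall that $u_0$ is a basic suffix of the part of $w$ before $v_0$. There are three cases.

- *$v$ is a clock.* Then $v_0$ is a power of $s$, and $u_0$ is a clock or a power of $s$. So $u_0v_0$ is basic, which is impossible for a join.
- *$v$ is a token or a shadow.* Then $v_0$ is $t$ or a token. Within $v$, it is preceded by a clock $\kappa$ such that $\kappa v_0$ is basic. So $u_0\ne\kappa$, and $u_0$ must be a power of $s$. By H3, neither $t$ nor any token is present when such a word is unfolded.
- *$v=\tau e$ is a receipt.* Then $v_0=e$. We cannot have $u_0=\tau$, since $\tau e$ is basic. We cannot have $u_0=t$, since $t$ is unfolded after $e$. So $u_0$ is a shadow $\kappa\tau$, which means that $u$ ends in a clock. The pair is then W8 and $\kappa=u\in\mathit{Clk}_0$. But $I_1$ is a skip, so there is no such shadow.

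**Step 3: no choice of $u_0$ is possible.** By Step 2, $u_0$ is unfolded while $v$ is present, and it is a basic suffix of the part of $w$ before $v$. Since the sequence respects the waiting pairs, $u_0\ne u$. We check the remaining candidates for each pair.

- *W1, W2, W3.* The part before $v$ ends in $ds$, $dt$, $de$ or $d$. It has no basic suffix other than $u$.
- *W4.* Here $u$ is a token. It is preceded by the receipt or shadow $v'$, and hence not by a clock. So $u_0=t$. By H3, no receipt or shadow is present when $t$ is unfolded.
- *W5.* Here $v,v'\in\mathit{Clk}_p$ with $p\ne0$, so $u_0$ is unfolded at phase $p$. Either $u_0=t$, which is unfolded at phase 0, or $u_0=v'u\in\mathit{Sh}_{p+1}$, which can be unfolded only at phase $p+2$. Neither phase is $p$, since $m\ge4$.
- *W6.* Here $u_0=e$, which is unfolded at phase $m-1$. This phase is not 0, and its slot is not a take.
- *W7.* Here $v\in\mathit{Clk}_p$, where $I_p=\text{take}(X\mid Y)$, and $u=\kappa\tau$ for a token $\tau$ of a place in $Y$. Either $u_0=t$, which is unfolded at phase $0\ne p$, or $u_0=\tau$. By H1, $\tau$ is not unfolded at phase $p$, because $X$ and $Y$ are disjoint.
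- *W8.* Here $u_0$ is a power of $s$. By H3, no receipt is present when it is unfolded.

Every case is contradictory, so $S_N^*\cap B_M=\emptyset$. □
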